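\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath}

\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}[section]

\begin{document}

\title{A direct proof of the Guo--Piunovskiy--Zhang theorem on discounted continuous-time Markov decision processes with a lower bounding function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent{\bf Abstract:} This note concerns discounted continuous-time Markov decision processes in Borel spaces, with cost rates bounded from below by a negative multiple of a drift function $w$. Under two drift conditions and a compactness-continuity condition, Guo, Piunovskiy and Zhang proved that the unconstrained problem has a deterministic stationary optimal policy. They also proved that the constrained problem with a fixed initial state has a stationary optimal policy, provided that some feasible policy has a finite value. We give a short proof of both assertions under the same conditions. It works in the original model, and uses only the conditional law of one jump and textbook facts on measures and measurable selection. It does not use the sufficiency of Markov policies, a transformed process, a nonexplosion criterion, or an existence theorem for discrete-time problems.
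\bigskip

\section{Introduction}

We study a discounted continuous-time Markov decision process (CTMDP) with a lower bounding function. That is, a drift function $w$ dominates the negative parts of the cost rates, and nothing is assumed about the growth of their positive parts. For this model, Guo, Piunovskiy and Zhang \cite{GPZ} found conditions under which the optimum over all history-dependent policies is attained by a stationary policy, with or without constraints. The purpose of this note is to prove their theorem in a simpler way.

Earlier results for cost rates of both signs required $w$ to dominate their absolute values, and rested on Dynkin's formula for $w$-bounded functions, see e.g., \cite{Blok,PZ2011}. A general account of CTMDPs can be found in \cite{PZbook}. With only a lower bounding function, the value function need not be $w$-bounded, and the proof in \cite{GPZ} therefore takes another route, in five stages. First, the problem is restricted to Markov policies by a theorem in \cite{FMS2013}. Second, the resulting nonhomogeneous transition functions are transformed by means of $w$, using \cite{FMS2014,Zhang}. Third, the transformed process is shown to be nonexplosive by a criterion in \cite{Zhang}, which in turn relies on the recurrence theory of general Markov chains; this allows the costs to be made nonnegative. Fourth, Feinberg's reduction \cite{Feinberg2004,Feinberg2012} leads to a discrete-time total cost problem, which need not be absorbing. Fifth, that problem is solved by reference to known existence theorems, the one for the constrained case being due to Dufour, Horiguchi and Piunovskiy \cite{DHP}. We are not aware of another proof in this generality.

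Our contribution is a proof, under the same drift, compactness-continuity and feasibility conditions, that uses none of those results. It rests on two observations. The first is that Dynkin's formula is needed for the single function $w$ only. The function
\begin{eqnarray*}
h(x,a)=\alpha w(x)-\int_S w(y)q(dy|x,a),
\end{eqnarray*}
where $\alpha$ is the discount factor and $q$ is the transition rate, has the same expected discounted integral under all policies. This follows from a telescoping sum and the inequality between the arithmetic and geometric means. Adding a multiple of $h$ then makes all the cost rates nonnegative. The second observation is that, for nonnegative costs, a limit of occupation measures only has to satisfy a balance \emph{inequality}. Loss of mass is thus harmless: we pass to the limit in a compactification, and discard whatever lies outside the original space. No tightness has to be verified. The remaining steps are classical short arguments, which we write out in full and credit in Subsection \ref{SubsecStatement}.

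Section \ref{SecModel} sets up the model and the two problems. Section \ref{SecMain} contains the theorem, a comparison with earlier work, and the proof. Section \ref{SecConclusion} is a brief conclusion, and the appendix states the textbook facts that we use.

\section{Model description and problem statement}\label{SecModel}

The model is that of \cite{GPZ}, whose notation we keep. Measurable means Borel measurable, $I$ denotes an indicator, and $0\cdot\infty:=0$. We write $\mu(f)$ for the integral of $f$ with respect to a measure $\mu$.

A CTMDP is specified by $\{S,A,A(\cdot),q\}$. The state space $S$ and the action space $A$ are nonempty Borel spaces, and $A(x)\subseteq A$ is the set of actions available at $x$. The set $\mathbb{K}:=\{(x,a):x\in S,~a\in A(x)\}$ is measurable and contains the graph of a measurable map from $S$ to $A$. The transition rate $q(dy|x,a)$ is a signed kernel on $S$ given $(x,a)\in\mathbb{K}$, for which
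\begin{eqnarray*}
\widetilde{q}(\Gamma|x,a):=q(\Gamma\setminus\{x\}|x,a)\ge 0,\qquad q(S|x,a)=0,\qquad \overline{q}_x:=\sup_{a\in A(x)}q_x(a)<\infty.
\end{eqnarray*}
Here $\Gamma\subseteq S$ is any measurable set, and $q_x(a):=\widetilde{q}(S|x,a)$.

A trajectory is a sequence $\omega=(x_0,\theta_1,x_1,\theta_2,\dots)$ of states $x_n$ and sojourn times $\theta_n\in(0,\infty]$. If $\theta_n=\infty$, then $(\theta_k,x_k)=(\infty,x_\infty)$ for all $k\ge n$, where $x_\infty\notin S$ is a cemetery; otherwise $x_n\in S$. Put $t_0:=0$, $t_n:=\theta_1+\dots+\theta_n$, $t_\infty:=\lim_n t_n$ and $H_n:=(x_0,\theta_1,\dots,\theta_n,x_n)$. The controlled process is $\xi_t:=x_n$ for $t_n\le t<t_{n+1}$, and $\xi_t:=x_\infty$ for $t\ge t_\infty$.

\begin{definition}
A policy is a sequence $\pi=\{\pi_n\}_{n=0}^\infty$ of stochastic kernels $\pi_n(da|H_n,s)$, $s>0$, on $A$, concentrated on $A(x_n)$. We write $\pi(da|\omega,t):=\pi_n(da|H_n,t-t_n)$ for $t_n<t\le t_{n+1}$. The policy is stationary if $\pi_n(da|H_n,s)=\varphi(da|x_n)$ for one stochastic kernel $\varphi$. It is deterministic stationary if, moreover, $\varphi(\cdot|x)$ is the Dirac measure at $\psi(x)\in A(x)$ for a measurable map $\psi$. Such policies are denoted by $\varphi$ and $\psi$, and $\Pi$ is the set of all policies.
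\end{definition}

A state $x\in S$ and a policy $\pi$ determine a probability $P_x^\pi$ on trajectories, with expectation $E_x^\pi$, as follows, see \cite{GPZ,Jacod}. We have $x_0=x$, and on $\{t_n<\infty\}$,
\begin{eqnarray}\label{EqJump}
P_x^\pi(\theta_{n+1}\in ds,~x_{n+1}\in dy|H_n)=G_n(s)\int_A\widetilde{q}(dy|x_n,a)\pi_n(da|H_n,s)\,ds
\end{eqnarray}
on $(0,\infty)\times S$, where
\begin{eqnarray*}
G_n(s):=e^{-\int_0^s\lambda_n(t)dt},\qquad \lambda_n(t):=\int_A q_{x_n}(a)\pi_n(da|H_n,t)\le\overline{q}_{x_n}.
\end{eqnarray*}
The remaining probability is assigned to $(\infty,x_\infty)$. In particular, $P_x^\pi(\theta_{n+1}>s|H_n)=G_n(s)$.

Fix a discount factor $\alpha\in(0,\infty)$. No cost is paid at $x_\infty$, so the discounted cost associated with a measurable function $f:\mathbb{K}\to[0,\infty]$ is
\begin{eqnarray*}
J(x,\pi,f):=E_x^\pi\left[\int_0^{t_\infty}e^{-\alpha t}\int_A f(\xi_t,a)\pi(da|\omega,t)dt\right].
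\end{eqnarray*}
For a function $f=f^+-f^-$ of both signs with $J(x,\pi,f^-)<\infty$, the same expression is well defined and equals $J(x,\pi,f^+)-J(x,\pi,f^-)$.

Let measurable cost rates $c_0,\dots,c_N:\mathbb{K}\to(-\infty,\infty]$ and real numbers $d_1,\dots,d_N$ be given. The unconstrained problem is
\begin{eqnarray}\label{ProbU}
\mbox{Minimize over $\pi\in\Pi$:}&&J(x,\pi,c_0),\quad x\in S,
\end{eqnarray}
and a policy is optimal for it if it attains the infimum for all $x\in S$ simultaneously. The constrained problem, in which $x\in S$ is fixed, is
\begin{eqnarray}\label{ProbC}
\mbox{Minimize over $\pi\in\Pi$:}&&J(x,\pi,c_0)\nonumber\\
\mbox{such that}&&J(x,\pi,c_j)\le d_j,\quad j=1,\dots,N.
\end{eqnarray}
A policy that meets the $N$ constraints is feasible. It has a finite value if $J(x,\pi,c_0)$ is finite, and it is optimal if no feasible policy has a smaller value.

\begin{condition}\label{CondW}
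There are a measurable function $w:S\to[1,\infty)$ and constants $\rho\in(0,\alpha)$ and $L\in(0,\infty)$ such that, for all $(x,a)\in\mathbb{K}$,
\begin{itemize}
\item[(a)] $\int_S w(y)q(dy|x,a)\le\rho w(x)$;
\item[(b)] $c_i^-(x,a)\le Lw(x)$ for $i=0,1,\dots,N$.
\end{itemize}
\end{condition}

This condition is in force from now on. Lemma \ref{LemShift}(a) below shows that it makes all the criteria in (\ref{ProbU}) and (\ref{ProbC}) well defined.

\section{Main statement and its proof}\label{SecMain}

\subsection{Conditions, statements and comments}\label{SubsecStatement}

\begin{condition}\label{CondWprime}
There are a measurable function $w':S\to(0,\infty)$, a constant $\rho'\in(0,\infty)$ and measurable sets $V_1\subseteq V_2\subseteq\dots\subseteq S$ such that
\begin{itemize}
\item[(a)] $\bigcup_m V_m=S$;
\item[(b)] $\sup_{x\in V_m}\overline{q}_x<\infty$ for all $m$;
\item[(c)] $\int_S w'(y)q(dy|x,a)\le\rho'w'(x)$ for all $(x,a)\in\mathbb{K}$;
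\item[(d)] $\lim_{m\to\infty}\inf_{x\in S\setminus V_m}w'(x)/w(x)=\infty$, where $\inf\emptyset:=\infty$.
\end{itemize}
\end{condition}

\begin{condition}\label{CondCont}
\begin{itemize}
\item[(a)] Each set $A(x)$ is compact, and $A(\cdot)$ is upper semicontinuous, i.e., $\{x\in S:A(x)\subseteq U\}$ is open whenever $U\subseteq A$ is open.
\item[(b)] If $g$ is continuous on $S$ and $|g|/w$ is bounded, then $\int_S g(y)\widetilde{q}(dy|x,a)$ is continuous in $(x,a)\in\mathbb{K}$.
\item[(c)] $w$ is continuous, and $c_0,\dots,c_N$ are lower semicontinuous.
\end{itemize}
\end{condition}

\begin{condition}\label{CondFeas}
Problem (\ref{ProbC}) admits a feasible policy whose value is finite.
\end{condition}

The following is Theorem 3.1 of \cite{GPZ}, in the numbering of the arXiv version.

\begin{theorem}\label{ThmMain}
Let Conditions \ref{CondW}, \ref{CondWprime} and \ref{CondCont} hold.
\begin{itemize}
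\item[(a)] Problem (\ref{ProbU}) has a deterministic stationary optimal policy.
\item[(b)] Under the additional Condition \ref{CondFeas}, problem (\ref{ProbC}) has a stationary optimal policy.
\end{itemize}
\end{theorem}

Several parts of the proof below have known sources. Splitting the occupation measure according to the number of jumps, as in Lemma \ref{LemBalance}, is the computation behind Feinberg's reduction \cite{Feinberg2004,Feinberg2012}; see also \cite{PZ2012}. We use only this computation, and do not construct a discrete-time strategy.

The plan of making the costs nonnegative is that of \cite{GPZ}, where a constant is added to the costs of the $w$-transformed model, following a discrete-time technique, see \cite{vanderWal}. Our addition of a multiple of $h$ is that shift, expressed in the original model. It is also a continuous-time form of potential-based shaping \cite{Ng}. The identity that justifies it, Lemma \ref{LemShift}(b), is a discounted Dynkin formula for $w$. The link between such formulae and the nonexplosion of the transformed process is due to Spieksma \cite{Spieksma}, and was developed in \cite{Blok,Zhang}. The simplification here lies in the proof, which takes a few lines and applies directly to history-dependent policies.

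Once the costs are nonnegative, part (a) follows by the classical value iteration argument, cf.\ \cite{BS,Schal}. Lemma \ref{LemStationary} is the usual disintegration and minimality argument of the convex analytic approach, cf.\ \cite{Borkar,DHP}. For the compactness step in constrained problems, one commonly uses either a moment condition and Prokhorov's theorem, as in \cite{PZ2011}, or the compactness of the set of strategic measures due to Sch\"al and Balder, see \cite{Balder,FJN}. Sequences of state-action marginals are used for this purpose in discrete time in \cite{Lopez}. Lemma \ref{LemLimit} also works with such sequences, together with the familiar device of embedding a Borel space in a compact one. It is short because it claims only an inequality for the limit.

\subsection{Proof of the main statement}

The proof contains four lemmas, each stated at the point where it is used. A function on $S$ is also regarded as a function on $\mathbb{K}$ that does not depend on the action. For $(y,a)\in\mathbb{K}$ and measurable $g:S\to[0,\infty]$, put
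\begin{eqnarray*}
r(y,a):=\alpha+q_y(a),\qquad Qg(y,a):=\int_S g(z)\widetilde{q}(dz|y,a).
\end{eqnarray*}

\par\noindent\textit{\underline{Proof of Theorem \ref{ThmMain}}.}
Given $x\in S$ and $\pi\in\Pi$, define measures $\gamma_n$ on $S$ and $\eta_n$ on $\mathbb{K}$, $n\ge0$, by
\begin{eqnarray*}
\gamma_n(g)&:=&E_x^\pi\left[I\{t_n<\infty\}e^{-\alpha t_n}g(x_n)\right],\\
\eta_n(f)&:=&E_x^\pi\left[I\{t_n<\infty\}\int_{t_n}^{t_{n+1}}e^{-\alpha t}\int_A f(x_n,a)\pi(da|\omega,t)dt\right].
\end{eqnarray*}
Thus $\gamma_0(g)=g(x)$, and $J(x,\pi,f)=\sum_{n\ge0}\eta_n(f)$ for measurable $f\ge0$.

\begin{lemma}\label{LemBalance}
For all $x\in S$, $\pi\in\Pi$, $n\ge0$ and measurable $g:S\to[0,\infty]$,
\begin{eqnarray}\label{EqBalance}
\eta_n(rg)=\gamma_n(g),\qquad \eta_n(Qg)=\gamma_{n+1}(g).
\end{eqnarray}
\end{lemma}
\par\noindent\textit{Proof.} Conditioning on $H_n$ gives, for measurable $f\ge 0$,
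\begin{eqnarray*}
\eta_n(f)=E_x^\pi\left[I\{t_n<\infty\}e^{-\alpha t_n}\int_0^\infty e^{-\alpha s}G_n(s)\int_A f(x_n,a)\pi_n(da|H_n,s)ds\right].
\end{eqnarray*}
For $f=rg$, the integral over $s$ equals $g(x_n)\int_0^\infty(\alpha+\lambda_n(s))e^{-\alpha s}G_n(s)ds=g(x_n)$. For $f=Qg$, it equals $E_x^\pi[I\{\theta_{n+1}<\infty\}e^{-\alpha\theta_{n+1}}g(x_{n+1})|H_n]$ by (\ref{EqJump}). $\hfill\Box$
\bigskip

We first make the cost rates nonnegative. Let $h:=rw-Qw$. By Condition \ref{CondW}(a), this function is finite, and
\begin{eqnarray}\label{EqH}
h(y,a)=\alpha w(y)-\int_S w(z)q(dz|y,a)\ge(\alpha-\rho)w(y),\quad\forall~(y,a)\in\mathbb{K}.
\end{eqnarray}

\begin{lemma}\label{LemShift}
Let $x\in S$ and $\pi\in\Pi$.
\begin{itemize}
\item[(a)] Under Condition \ref{CondW}, $(\alpha-\rho)J(x,\pi,w)\le J(x,\pi,h)\le w(x)$.
\item[(b)] Under Conditions \ref{CondW} and \ref{CondWprime}, $J(x,\pi,h)=w(x)$.
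\end{itemize}
\end{lemma}
\par\noindent\textit{Proof.} Integrating $rw=h+Qw$ with respect to $\eta_n$ and using (\ref{EqBalance}), we get $\gamma_n(w)=\eta_n(h)+\gamma_{n+1}(w)$. Hence
\begin{eqnarray*}
w(x)=\sum_{n<k}\eta_n(h)+\gamma_k(w),\quad\forall~k\ge1.
\end{eqnarray*}
Together with (\ref{EqH}), this proves (a). For (b), it remains to show that $\gamma_k(w)\to0$.

Since $\rho<\alpha$, there is $\beta\in(0,1)$ with $(1-\beta)\rho+\beta\rho'\le\alpha$. Put $v:=w^{1-\beta}(w')^\beta$. By the inequality between the weighted arithmetic and geometric means,
\begin{eqnarray*}
\frac{v(z)}{v(y)}\le(1-\beta)\frac{w(z)}{w(y)}+\beta\frac{w'(z)}{w'(y)},\quad\forall~y,z\in S.
\end{eqnarray*}
Integrate this with respect to $\widetilde{q}(dz|y,a)$. Conditions \ref{CondW}(a) and \ref{CondWprime}(c) give
\begin{eqnarray*}
\frac{Qv(y,a)}{v(y)}\le(1-\beta)(\rho+q_y(a))+\beta(\rho'+q_y(a))\le r(y,a).
\end{eqnarray*}
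So $Qv\le rv$, and (\ref{EqBalance}) yields $\gamma_{k+1}(v)\le\gamma_k(v)\le\dots\le\gamma_0(v)=v(x)$.

Let $\varepsilon>0$. Since $v/w=(w'/w)^\beta$, Condition \ref{CondWprime}(d) provides an $m$ such that $w\le\varepsilon v$ outside $V_m$. The constant $R:=\alpha+\sup_{y\in V_m}\overline{q}_y$ is finite by Condition \ref{CondWprime}(b), and $rw\le Rw+\varepsilon rv$ on the whole of $\mathbb{K}$. Integration with respect to $\eta_k$ gives
\begin{eqnarray*}
\gamma_k(w)\le R\eta_k(w)+\varepsilon\gamma_k(v)\le R\eta_k(w)+\varepsilon v(x).
\end{eqnarray*}
The series $\sum_k\eta_k(w)$ converges by (a). Therefore $\limsup_k\gamma_k(w)\le\varepsilon v(x)$, and $\varepsilon$ was arbitrary. $\hfill\Box$
\bigskip

Put $M:=L/(\alpha-\rho)$ and $b_i:=c_i+Mh$ for $i=0,1,\dots,N$. Then $b_i\ge0$ by (\ref{EqH}) and Condition \ref{CondW}(b). By Lemma \ref{LemShift}, $J(x,\pi,c_i^-)<\infty$ and
\begin{eqnarray}\label{EqShift}
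J(x,\pi,b_i)=J(x,\pi,c_i)+Mw(x),\quad\forall~x\in S,~\pi\in\Pi.
\end{eqnarray}
Condition \ref{CondCont}(b), applied to $g=1$ and to the continuous function $g=w$, shows that $r$ and $h$ are continuous. Hence each $b_i$ is lower semicontinuous.
\bigskip

We now prove part (a). For a lower semicontinuous function $u:S\to[0,\infty]$, let
\begin{eqnarray*}
F_u:=\frac{b_0+Qu}{r},\qquad Tu(y):=\min_{a\in A(y)}F_u(y,a).
\end{eqnarray*}
By Fact \ref{FactMeasure}(b) and Condition \ref{CondCont}(b), $Qu$ is an increasing limit of continuous functions, so $F_u$ is lower semicontinuous. By Fact \ref{FactSelection}, the minimum is attained and $Tu$ is lower semicontinuous. Put $u_0:=0$ and $u_{k+1}:=Tu_k$. As $T$ is monotone, $u_k$ increases to a lower semicontinuous function $u$, and $F_{u_k}\uparrow F_u$.

Take any $x\in S$ and $\pi\in\Pi$. Integrating $ru_{j+1}\le b_0+Qu_j$ with respect to $\eta_n$ gives $\gamma_n(u_{j+1})\le\eta_n(b_0)+\gamma_{n+1}(u_j)$. Chaining these inequalities over $n+j=k-1$, we obtain $u_k(x)\le\sum_{n<k}\eta_n(b_0)$. Thus
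\begin{eqnarray}\label{EqLower}
u(x)\le J(x,\pi,b_0),\quad\forall~x\in S,~\pi\in\Pi.
\end{eqnarray}

For fixed $y\in S$, the sets $\{a\in A(y):F_{u_k}(y,a)\le u(y)\}$ are compact and decrease with $k$. They are nonempty because $Tu_k(y)\le u(y)$. At a common point $a$ of these sets, $F_u(y,a)\le u(y)$. Hence $Tu\le u$, and Fact \ref{FactSelection} gives a deterministic stationary policy $\psi$ such that $b_0+Qu\le ru$ on the graph of $\psi$. Under $\psi$, and for any initial state $x$, each $\eta_n$ is concentrated on this graph. Therefore $\eta_n(b_0)+\gamma_{n+1}(u)\le\gamma_n(u)$, and by induction $\sum_{n<k}\eta_n(b_0)+\gamma_k(u)\le u(x)$ for all $k$. It follows that $J(x,\psi,b_0)\le u(x)$ for all $x\in S$. By (\ref{EqLower}) and (\ref{EqShift}), $\psi$ is optimal for problem (\ref{ProbU}).
\bigskip

We turn to part (b), and fix the initial state $x$. Call a finite measure $\zeta$ on $\mathbb{K}$ a \emph{supersolution} if
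\begin{eqnarray}\label{EqSuper}
\zeta(rg)\ge g(x)+\zeta(Qg)\quad\mbox{for all measurable }g:S\to[0,\infty].
\end{eqnarray}

\begin{lemma}\label{LemLimit}
Let Condition \ref{CondCont}(a,b) hold. Every sequence of policies has a subsequence $\{\pi^k\}$ for which there is a supersolution $\zeta$ satisfying
\begin{eqnarray}\label{EqLiminf}
\zeta(f)\le\liminf_{k\to\infty}J(x,\pi^k,f)\quad\mbox{for all lower semicontinuous }f:\mathbb{K}\to[0,\infty].
\end{eqnarray}
\end{lemma}
\par\noindent\textit{Proof.} By Fact \ref{FactMeasure}(a), we may regard $S$ and $A$ as Borel subsets of compact metric spaces $\overline{S}$ and $\overline{A}$. Let $\overline{\mathbb{K}}$ be the closure of $\mathbb{K}$ in $\overline{S}\times\overline{A}$. Then
\begin{eqnarray}\label{EqClosure}
\overline{\mathbb{K}}\cap(S\times\overline{A})=\mathbb{K}.
\end{eqnarray}
Indeed, let $(y_l,a_l)\in\mathbb{K}$ converge to $(y,a)$ with $y\in S$. By upper semicontinuity, the distance from $a_l$ to $A(y)$ tends to zero. Since $A(y)$ is compact, $a\in A(y)$.

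Let $\eta_n^k$ be the measure $\eta_n$ of the $k$th policy, and regard $d\mu_n^k:=r\,d\eta_n^k$ as a measure on $\overline{\mathbb{K}}$. Its mass is at most one, by (\ref{EqBalance}) with $g=1$. By Fact \ref{FactMeasure}(c) and a diagonal argument, we pass to a subsequence along which, for every $n$, $\mu_n^k$ converges weakly to a measure $\mu_n$ on $\overline{\mathbb{K}}$. Define measures on $\mathbb{K}$ by
\begin{eqnarray*}
\zeta_n(f):=\int_{\mathbb{K}}\frac{f}{r}\,d\mu_n,\qquad\zeta:=\sum_{n\ge0}\zeta_n.
\end{eqnarray*}
If $f\ge0$ is lower semicontinuous on $\mathbb{K}$, then so is $f/r$, and by Fact \ref{FactMeasure}(b) the latter has a lower semicontinuous extension $\Phi\ge0$ to $\overline{\mathbb{K}}$. By Fact \ref{FactMeasure}(c),
\begin{eqnarray}\label{EqLayer}
\zeta_n(f)\le\mu_n(\Phi)\le\liminf_{k\to\infty}\mu_n^k(\Phi)=\liminf_{k\to\infty}\eta_n^k(f).
\end{eqnarray}
Summation over $n$ and Fatou's lemma give (\ref{EqLiminf}). In particular, $\zeta(1)\le1/\alpha$.

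Now let $g\ge0$ be continuous on $\overline{S}$. Its restriction to $S$ is bounded, so $Qg$ is continuous on $\mathbb{K}$. By (\ref{EqBalance}), $\mu_0^k(g)=g(x)$ and $\mu_{n+1}^k(g)=\eta_n^k(Qg)$. Letting $k\to\infty$ and applying (\ref{EqLayer}) to $f=Qg$, we find
\begin{eqnarray}\label{EqLimitBalance}
\mu_0(g)=g(x),\qquad\mu_{n+1}(g)\ge\zeta_n(Qg),\quad\forall~n\ge0.
\end{eqnarray}
Each side of these relations is the integral of $g$ with respect to a measure on $\overline{S}$, and the case $g=1$ shows that these measures are finite. By Fact \ref{FactMeasure}(d), (\ref{EqLimitBalance}) holds for all measurable $g:\overline{S}\to[0,\infty]$. If $g$ vanishes outside $S$, then $\mu_n(g)=\zeta_n(rg)$ by (\ref{EqClosure}). Adding up the relations (\ref{EqLimitBalance}) for such $g$ yields (\ref{EqSuper}). $\hfill\Box$
\bigskip

We do not need to know whether $\zeta$ is generated by a policy, because a stationary policy does at least as well.

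\begin{lemma}\label{LemStationary}
For every supersolution $\zeta$, there is a stationary policy $\varphi$ such that $J(x,\varphi,f)\le\zeta(f)$ for all measurable $f:\mathbb{K}\to[0,\infty]$.
\end{lemma}
\par\noindent\textit{Proof.} By Fact \ref{FactDisintegration}, $\zeta(dy,da)=\widehat{\zeta}(dy)\varphi(da|y)$ for a stationary policy $\varphi$. Let $\eta_n$ correspond to $x$ and $\varphi$, and put $\sigma_k:=\sum_{n<k}\eta_n$. It suffices to prove that $\sigma_k\le\zeta$ for all $k$. This is clear for $\sigma_0=0$; assume it for some $k$. Given a measurable $f\ge0$, let
\begin{eqnarray*}
g(y):=\frac{\int_A f(y,a)\varphi(da|y)}{\int_A r(y,a)\varphi(da|y)},
\end{eqnarray*}
where the denominator lies in $[\alpha,\alpha+\overline{q}_y]$. The functions $f$ and $rg$ have the same integral with respect to each $\varphi(\cdot|y)$, and hence with respect to $\zeta$ and to each $\eta_n$. By (\ref{EqBalance}), the induction hypothesis and (\ref{EqSuper}),
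\begin{eqnarray*}
\sigma_{k+1}(f)=\sigma_{k+1}(rg)=g(x)+\sigma_k(Qg)\le g(x)+\zeta(Qg)\le\zeta(rg)=\zeta(f).
\end{eqnarray*}
This completes the induction. $\hfill\Box$
\bigskip

By Condition \ref{CondFeas}, there are feasible policies $\pi^k$ whose values converge to the infimum in (\ref{ProbC}). The functions $b_i$ are nonnegative and lower semicontinuous. So Lemmas \ref{LemLimit} and \ref{LemStationary} provide a subsequence and a stationary policy $\varphi$ with $J(x,\varphi,b_i)\le\liminf_k J(x,\pi^k,b_i)$ for all $i$. Subtracting $Mw(x)$ and using (\ref{EqShift}), we arrive at
\begin{eqnarray*}
J(x,\varphi,c_i)\le\liminf_{k\to\infty}J(x,\pi^k,c_i),\quad i=0,1,\dots,N.
\end{eqnarray*}
The inequalities with $i\ge1$ show that $\varphi$ is feasible, and the one with $i=0$ shows that it is optimal. Theorem \ref{ThmMain} is proved. $\hfill\Box$
\bigskip

The closing remark in Section 3 of \cite{GPZ} has a one-line counterpart here. Assume only Conditions \ref{CondW} and \ref{CondCont}. The policy $\psi$ constructed above still minimizes $J(x,\cdot,b_0)$ for all $x\in S$. If $J(x,\psi,h)=w(x)$ for all $x\in S$, then Lemma \ref{LemShift}(a) gives, for every $\pi\in\Pi$,
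\begin{eqnarray*}
J(x,\psi,c_0)=J(x,\psi,b_0)-Mw(x)\le J(x,\pi,b_0)-MJ(x,\pi,h)=J(x,\pi,c_0).
\end{eqnarray*}
Thus, for problem (\ref{ProbU}), the identity in Lemma \ref{LemShift}(b) is needed for the policy $\psi$ only.

\section{Conclusion}\label{SecConclusion}

We have proved the existence theorem of \cite{GPZ} under its original conditions, with the two identities (\ref{EqBalance}) in place of the theory of nonhomogeneous jump processes and of discrete-time total cost problems. The two drift conditions allow the costs to be shifted to nonnegative ones, at a price that does not depend on the policy. The compactness-continuity condition then yields a minimizing selector in the unconstrained problem. In the feasible constrained problem, it yields a supersolution, which dominates the occupation measure of an optimal stationary policy.

\appendix
\section{Appendix}

The following textbook facts are the only outside results used in the proof, apart from elementary integration theory. For the first group, see e.g., Chapter 7 of \cite{BS}.

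\begin{fact}\label{FactMeasure}
\begin{itemize}
\item[(a)] Every Borel space is homeomorphic to a Borel subset of a compact metric space.
\item[(b)] Let $Y$ be a nonempty subset of a metric space $(X,d)$, and let $f:Y\to[0,\infty]$ be lower semicontinuous. The nonnegative bounded continuous functions
\begin{eqnarray*}
f_l(z):=\min\left\{l,~\inf_{y\in Y}\left(f(y)+l\,d(y,z)\right)\right\},\quad z\in X,~l=1,2,\dots,
\end{eqnarray*}
increase to $f$ on $Y$. In particular, $\sup_l f_l$ is a nonnegative lower semicontinuous extension of $f$ to $X$.
\item[(c)] On a compact metric space, every sequence of measures of mass at most one has a weakly convergent subsequence. If $\mu^k\to\mu$ weakly, then $\mu(\Phi)\le\liminf_k\mu^k(\Phi)$ for every $[0,\infty]$-valued lower semicontinuous function $\Phi$.
\item[(d)] If two finite measures $\mu$ and $\nu$ on a compact metric space satisfy $\mu(g)\ge\nu(g)$ for all continuous $g\ge0$, then $\mu\ge\nu$.
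\end{itemize}
\end{fact}

The next two facts are Propositions D.5 and D.8 of \cite{HL}. In the former, infinite values are covered by considering $\arctan F$. In the latter, finite measures are covered by normalization.

\begin{fact}\label{FactSelection}
Let Condition \ref{CondCont}(a) hold, and let $F:\mathbb{K}\to[0,\infty]$ be lower semicontinuous. Then $\inf_{a\in A(y)}F(y,a)$ is lower semicontinuous in $y\in S$. Moreover, there is a measurable map $\psi:S\to A$ such that, for each $y\in S$, $\psi(y)$ belongs to $A(y)$ and attains this infimum.
\end{fact}

\begin{fact}\label{FactDisintegration}
Let $\mathbb{K}$ be as in Section \ref{SecModel}, and let $\zeta$ be a finite measure on $\mathbb{K}$ with marginal $\widehat{\zeta}$ on $S$. Then $\zeta(dy,da)=\widehat{\zeta}(dy)\varphi(da|y)$ for a stochastic kernel $\varphi$ such that $\varphi(A(y)|y)=1$ for all $y\in S$.
\end{fact}

\end{document}
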